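# Convergence of adaptive componentwise Hastings algorithms: a product condition on error and step size

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive componentwise Hastings sampler tunes its selection probabilities and proposal distributions from its own output. Levine, Yu, Hanley and Nitao (2005) asserted that it converges to the target whenever the tuned parameters converge to those of an ergodic sampler. This is false without a further condition, and we determine, up to constant factors, how fast the parameters must settle. Let $\varepsilon_t$ bound their distance from a fixed limit, let $\delta_t$ bound their change at iteration $t$, and let $\lambda_t$ be the rate at which the limiting sampler mixes at time $t$. Ergodicity alone permits $\lambda_t=1/t$. We prove convergence in total variation when $\varepsilon_t\delta_t$ is at most a small multiple of $\lambda_t$, with no drift or containment condition. We assume that the spectrum of the limiting kernel is bounded away from $-1$ and that the part of the law singular to the target vanishes; both are automatic for Gibbs samplers. Each proposal may have one adapted scalar parameter on which it depends log-Lipschitz continuously, and Gaussian random walks are covered at the cost of a factor $\log^2t$. Conversely, for monotone $\varepsilon_t$ and $\delta_t/\varepsilon_t\le1$, we construct samplers that fail to converge when $\varepsilon_t\delta_t$ is a large constant multiple of $\lambda_t$.

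*Keywords:* Markov chain Monte Carlo; Gibbs sampler; Adaptive sweep strategies; Adaptive proposal distributions; Dirichlet forms

## 1. Introduction

Componentwise Hastings algorithms, among them the random scan Gibbs and Metropolis samplers, simulate from a distribution $\pi$ by updating one randomly selected coordinate at a time. Their performance depends on how often each coordinate is selected and on the proposals used. An adaptive sampler learns these choices during the run. Its output is then no longer a Markov chain, and convergence to $\pi$ needs a separate proof.

Levine et al. (2005, Theorems 3.1, 4.1 and 4.2) stated an attractive criterion: the parameters converge almost surely, the proposals are equicontinuous in their parameter, and the limiting sampler is ergodic. Łatuszyński et al. (2013, Example 3.1) disproved the corresponding statement of Levine and Casella (2006) for Gibbs samplers. Their example also contradicts Theorem 4.2 of Levine et al. (2005).

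Later theorems control a whole family of kernels, or the path of the adaptive process. Roberts and Rosenthal (2007) assume containment. Łatuszyński et al. (2013) assume uniform ergodicity or conditions on the tails of the target. Atchadé and Fort (2010) and Brown and Rosenthal (2024) use simultaneous subgeometric drift conditions. Fort et al. (2011) balance the speed of adaptation against mixing from the current state, which they verify with a common drift function. Craiu et al. (2015) confine adaptation to a compact set, and Chimisov et al. (2018) treat a modified algorithm under geometric ergodicity. Chotard (2026) assumes that the adaptive process is bounded in probability.

In this paper we return to the original setting, in which only the limiting sampler is assumed to mix. Under the side conditions of Sections 3 and 4, convergence holds if

$$
(\text{distance to the limit})\times(\text{size of one adaptation step})\ \le\ c\times(\text{mixing rate of the limit}),
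$$

and the constant $c$ cannot be taken large. The same criterion applies to limits with no known rate and to limits that mix at polynomial, stretched exponential or geometric rates.

As an example, consider a proposal scale tuned by a Robbins–Monro recursion, as in the frailty model of Levine et al. (2005). With gain $t^{-a}$ and bounded updates, the steps are $O(t^{-a})$. If the error is $O(t^{-a/2})$ up to logarithms, the product is about $t^{-3a/2}$. Thus any $a>2/3$ meets the criterion without knowledge of the mixing rate, although neither the errors nor the steps need be summable. Like Levine et al., we take convergence of the parameters as a hypothesis.

Section 2 defines the sampler and its mixing rate. Sections 3 and 4 treat adaptive selection probabilities and adaptive proposals. Section 5 shows that the criterion is sharp, and Section 6 discusses variants and limitations. The proofs are in the appendices.

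## 2. Componentwise Hastings algorithm

Let $\pi$ have a density, also written $\pi$, with respect to a product of $\sigma$-finite measures on a product of $d$ standard Borel spaces. The state space is $\mathsf X=\{\pi>0\}$. Component $i$ has a proposal density $q_i(y\mid x;\gamma_i)$, which changes only coordinate $i$ and depends on a real parameter $\gamma_i$. The density $j_i$ of an accepted move is given by

$$
\pi(x)j_i(x,y;\gamma_i)=\min\{\pi(x)q_i(y\mid x;\gamma_i),\ \pi(y)q_i(x\mid y;\gamma_i)\}. \tag{1}
$$

Our proofs use only that the left side is symmetric in $x$ and $y$. Write $J_i(x,dy;\gamma_i)$ for the corresponding substochastic kernel. With selection probabilities $\alpha=(\alpha_1,\dots,\alpha_d)$, the transition operator is

$$
P_{\alpha,\gamma}g(x)=g(x)+\sum_{i=1}^d\alpha_i\int\{g(y)-g(x)\}\,J_i(x,dy;\gamma_i).
$$

**Algorithm 2.1.** Adaptive componentwise Hastings sampler

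1. `Draw` $X^{(0)}\sim\mu_0$.
2. For $t=0,1,2,\dots$
   - a. `Choose` $(\alpha^{(t)},\gamma^{(t)})$ by any rule based on the past.
   - b. `Select` component $i$ with probability $\alpha_i^{(t)}$.
   - c. `Obtain` $X^{(t+1)}$ from $X^{(t)}$ by a Hastings step with proposal $q_i(\cdot\mid X^{(t)};\gamma_i^{(t)})$.

Formally, $(X^{(t)},\alpha^{(t)},\gamma^{(t)})$ is adapted to a filtration $(\mathcal F_t)$, and the law of $X^{(t+1)}$ given $\mathcal F_t$ is $P_{\alpha^{(t)},\gamma^{(t)}}(X^{(t)},\cdot)$. Let $\mu_t$ be the law of $X^{(t)}$.

Fix nonrandom limits $\alpha^*$ and $\gamma^*$ with every $\alpha_i^*>0$. The operator $P=P_{\alpha^*,\gamma^*}$ is self-adjoint on $L^2(\pi)$. We measure its mixing by

$$
b(t)=\sup_{0\le g\le1}\operatorname{Var}_\pi(P^tg)\ \le\ \int\|P^t(x,\cdot)-\pi\|_{TV}^2\,\pi(dx).
$$

If $P$ is ergodic, then $b(t)\to0$ by dominated convergence.

A *rate* is a nonincreasing sequence $(\lambda_t)_{t\ge1}$ with $\lambda_1=1$ and $t\lambda_t$ nondecreasing. Put $\Lambda(t)=\lambda_1+\dots+\lambda_t$. Then $1/t\le\lambda_t\le1$ and $t\lambda_t\le\Lambda(t)$. We say that $P$ *mixes at rate* $\lambda$ if

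$$
b(t)\to0\quad\text{and}\quad b(t)=O\big(te^{-\Lambda(t)}\big). \tag{2}
$$

The main cases are as follows.

| Known about $P$ | Rate $\lambda_t$ |
|---|---|
| ergodic | $1/t$ |
| $b(t)=O(t^{-k})$, $k>0$ | $\min\{1,(k+1)/t\}$ |
| $b(t)=O(\exp(-t^\rho))$, $0<\rho<1$ | $\max\{\rho t^{\rho-1},1/t\}$ |
| $b(t)=O(e^{-kt})$, $0<k\le1$ | $\max\{k,1/t\}$ |

## 3. Adaptive selection probabilities

### 3.1. The product condition

Suppose first that the proposals are fixed, and put $\theta_i^{(t)}=\log(\alpha_i^{(t)}/\alpha_i^*)$ for $1\le i\le d$.

**Theorem 3.1.** *Suppose that*

a. *$P$ mixes at rate $\lambda$, and its spectrum lies in $[-1+\eta,1]$ for some $\eta\in(0,1]$;*

b. *there are deterministic sequences $0<\varepsilon_t\downarrow0$ and $\delta_t\ge0$ such that, almost surely, for all large $t$,*

$$
|\theta^{(t)}|_\infty\le\varepsilon_t,\qquad|\theta^{(t+1)}-\theta^{(t)}|_1\le\delta_t;
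$$

c. *with $c=10^{-10}\eta^3$, for all large $u$ and all $t\ge u$,*

$$
\sum_{k=u}^t\varepsilon_k\delta_k\le c\Big(1+\sum_{k=u}^t\lambda_k\Big);
$$

d. *the mass of the part of $\mu_t$ singular to $\pi$ tends to zero.*

*Then $\|\mu_t-\pi\|_{TV}\to0$ as $t\to\infty$.*

Condition (c) holds if $\varepsilon_t\delta_t\le c\lambda_t$ for large $t$. The constant has not been optimized.

Condition (d) is necessary for the conclusion. It holds on countable spaces. Since accepted values have densities, it also holds if $\mu_0\ll\pi$, or if almost surely every component eventually has a move accepted.

The product has a simple interpretation. The parameter needs about $m=\varepsilon_t/\delta_t$ iterations to cross its range, so it can bias the sampler by $\varepsilon_t$ only about once in $m$ iterations. Each such bias adds about $\varepsilon_t^2$ to the logarithm of the $L^2(\pi)$ norm of the density. The growth per iteration is then $\varepsilon_t^2/m=\varepsilon_t\delta_t$, which mixing must offset.

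Appendix A makes this rigorous with a norm on the joint law of state and parameter. Tracking the $L^2$ norm of an inhomogeneous process is familiar from simulated annealing (Holley and Stroock, 1988), where the schedule does not depend on the path. To handle that dependence we use a reproducing kernel embedding of measures (Berlinet and Thomas-Agnan, 2004). We also use the relation between mixing rates and weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022).

### 3.2. Gibbs and Metropolis steps

If the update of one component $i$ is a nonnegative operator, the spectral condition holds with $\eta=\alpha_i^*$. A Gibbs step is a projection and so qualifies. So does a random walk Metropolis step with a positive definite increment density $q$, such as a Gaussian or Student density, because $\min\{\pi(x),\pi(y)\}\,q(y_i-x_i)$ is a product of positive definite kernels (compare Baxendale, 2005).

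For the random scan Gibbs sampler, condition (b) implies that every component is eventually updated. Hence both the spectral condition and (d) hold, from every starting point.

## 4. Adaptive proposal distributions

Now extend $\theta^{(t)}$ to $\mathbb R^{2d}$ by $\theta_{d+i}^{(t)}=\gamma_i^{(t)}-\gamma_i^*$. We need a quantitative form of continuity in $\gamma$.

Let $1\le L_1\le L_2\le\cdots$. Call the proposals *regular with constants $L_t$* if there are a neighbourhood $U$ of $\gamma^*$ and increasing symmetric measurable sets $D_t\subset\mathsf X^2$, containing the diagonal, such that

$$
j_i(x,y;\gamma_i)\le e^{L_t|\gamma_i-\gamma_i'|}\,j_i(x,y;\gamma_i')\qquad\text{for all }i,\ (x,y)\in D_t,\ \gamma,\gamma'\in U, \tag{3}
$$

$$
\sum_t\tau_t<\infty,\qquad\text{where }\ \tau_t=\sup_{i,\,x,\,\gamma\in U}J_i\big(x,\{y:(x,y)\notin D_t\};\gamma_i\big). \tag{4}
$$

By (1), it is enough to check these conditions for the proposals $q_i$. For a Student random walk with scale $e^{\gamma_i}$, the derivative $\partial_{\gamma_i}\log q_i$ is bounded, so we may take $D_t=\mathsf X^2$ and $L_t$ constant. For a Gaussian random walk the derivative is $(y_i-x_i)^2e^{-2\gamma_i}-1$. Restricting each such component to $(y_i-x_i)^2\le A\log(t+1)$, with $A$ large, gives regularity with $L_t=O(\log t)$. Neither case requires a condition on $\pi$.

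**Theorem 4.1.** *Suppose that the proposals are regular with constants $L_t$, and that conditions (a)–(d) of Theorem 3.1 hold for the extended parameter, with the first bound in (b) replaced by $L_t^2|\theta^{(t)}|_\infty\le\varepsilon_t$. Then $\|\mu_t-\pi\|_{TV}\to0$.*

In particular, when $L_t$ is bounded and the steps are of order $\lambda_t$, the parameters may converge arbitrarily slowly.

**Corollary 4.1.** *Suppose that the proposals are regular with constants $L_t$ and that conditions (a) and (d) hold. If, almost surely, $L_t^2\theta^{(t)}\to0$ and $|\theta^{(t+1)}-\theta^{(t)}|_1=O(\lambda_t)$, then $\|\mu_t-\pi\|_{TV}\to0$.*

## 5. Target distributions on which adaptation fails

The order of the bound in condition (c) cannot be improved, even when only the selection probabilities are adapted.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $\lambda$ be a rate, and suppose that positive sequences $\varepsilon_t$ and $\delta_t$ satisfy, for all large $t$,*

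a. *$\varepsilon_t$ is nonincreasing and tends to zero;*

b. *$\delta_t/\varepsilon_t$ is nonincreasing and at most one;*

c. *$\varepsilon_t\delta_t=C_0\lambda_t$.*

*Then there are a target on a countable subset of $\mathbb R^3$, fixed proposals, a starting point and an adaptation rule with*

$$
|\alpha_i^{(t)}-\tfrac13|\le\varepsilon_t,\qquad|\alpha_i^{(t+1)}-\alpha_i^{(t)}|\le\delta_t\qquad(i=1,2,3),
$$

*such that $P$ is ergodic, has nonnegative spectrum and satisfies $b(t)=O(e^{-\Lambda(t)})$, but $\liminf_t\|\mu_t-\pi\|_{TV}\ge1/2$.*

In the example, two components move the state along a path whose edges they control alternately. The rule favours whichever component leads outward; this device is due to Łatuszyński et al. (2013). Our third component serves as a clock. It slows the motion along the path enough for slowly changing selection probabilities to keep up.

Theorems 4.1 and 5.1 together give an exact answer for power laws.

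**Corollary 5.1.** *Let $0<\beta_1\le\beta_2$ and $0\le\rho<1$. Consider the samplers that have regular proposals with $L_t=O(\log t)$, satisfy condition (d) of Theorem 3.1, and have a limit $P$ with spectrum bounded away from $-1$, $b(t)\to0$ and $b(t)=O(\exp(-t^\rho))$. The almost sure bounds*

$$
|\theta^{(t)}|_\infty=O(t^{-\beta_1}),\qquad|\theta^{(t+1)}-\theta^{(t)}|_1=O(t^{-\beta_2})
$$

*imply $\|\mu_t-\pi\|_{TV}\to0$ for all these samplers if and only if $\beta_1+\beta_2>1-\rho$.*

## 6. Discussion

### 6.1. Other implementations

The results cover several variants proposed by Levine et al. (2005).

- *Infrequent updates.* The sequence $\delta_t$ in Theorems 3.1 and 4.1 need not be monotone. If the parameters change only at deterministic times, take $\delta_t=0$ in between.
- *Random selection probabilities.* If $\alpha^{(t)}$ is drawn afresh from a distribution determined by the past, the transition depends only on the mean of that distribution. Conditions (b) and (c) need hold only for the means.
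- *Random proposal distributions.* Suppose that the proposal parameter of component $i$ is drawn afresh from a density whose logarithm is uniformly Lipschitz in an adapted scalar. Averaging (1) over the draw preserves symmetry and gives (3) for that scalar, with $D_t=\mathsf X^2$. The proposal itself need not be continuous in its parameter.

### 6.2. Limitations

Sharpness here concerns the worst target with a given mixing rate; a particular target may tolerate faster adaptation. We have not found the best constant, and we do not know whether the spectral condition can be dropped. The theorems do not cover random limits or several adapted proposal parameters within one component.

## Appendix A. Convergence proofs

We prove Theorem 4.1. Theorem 3.1 is the case $L_t=1$, $D_t=\mathsf X^2$ with fixed proposals. Unmarked norms $\|\cdot\|$ and inner products are those of $L^2(\pi)$, for scalar or Hilbert space valued functions. Put

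$$
\chi=\frac{\eta}{60},\qquad r_t=\frac{\varepsilon_t}{L_t^2},\qquad a_t=\frac{32\varepsilon_t}{\chi^2},\qquad\kappa_t=2a_t\delta_t,\qquad c_1=\frac{\eta}{20000}.
$$

### A.1. Localization

Fix $\zeta>0$, and choose $T\ge1$ so large that the following hold.

- With probability at least $1-\zeta$, both parameter bounds hold for all $t\ge T$.
- $\sum_{t\ge T}\tau_t\le\zeta$, and the singular part of $\mu_T$ has mass at most $\zeta$.
- For $t\ge T$ we have $\varepsilon_t\le\chi/7$ and $(1+a_tr_t)^{2d}\le2$, and $|\gamma-\gamma^*|_\infty\le r_t$ implies $\gamma\in U$.
- Condition (c) holds for $u\ge T$. Since $\kappa_t=230400\,\varepsilon_t\delta_t/\eta^2$, this gives

$$
\sum_{k=u}^t(\kappa_k-c_1\lambda_k)\le c_1\qquad(T\le u\le t). \tag{A.1}
$$

Modify the process from time $T$ on. At iteration $t$, reject any move outside $D_t$. As soon as such a rejection has occurred, or a new parameter would violate one of the two bounds, set $\theta=0$ permanently and continue with fresh randomness. The modified process differs from the original with probability at most $2\zeta$. We keep the same notation for it. It satisfies, surely,

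$$
\theta^{(t)}\in[-r_t,r_t]^{2d},\qquad\text{and either }\ |\theta^{(t+1)}-\theta^{(t)}|_1\le\delta_t\ \text{ or }\ \theta^{(t+1)}=0. \tag{A.2}
$$

Given $\mathcal F_t$, with $(X^{(t)},\theta^{(t)})=(x,\theta)$, the expectation of $g(X^{(t+1)})$ is

$$
g(x)+\sum_i\alpha_i^*\int1_{D_t}(x,y)\,w_i(\theta;x,y)\{g(y)-g(x)\}\,J_i(x,dy;\gamma_i^*), \tag{A.3}
$$

where

$$
w_i(\theta;x,y)=e^{\theta_i}\,\frac{j_i(x,y;\gamma_i^*+\theta_{d+i})}{j_i(x,y;\gamma_i^*)},\qquad\frac00=1.
$$

Both $w_i$ and the measure $\Gamma_{i,t}(dx,dy)=\alpha_i^*1_{D_t}(x,y)\,\pi(dx)J_i(x,dy;\gamma_i^*)$ are symmetric in $x,y$. For a scalar or Hilbert space valued $G$, let

$$
\mathcal E_t(G)=\frac12\sum_i\int|G(y)-G(x)|^2\,d\Gamma_{i,t}.
$$

Define $\mathcal E$ in the same way without the indicator, so that $\mathcal E(G)=\langle G,(I-P)G\rangle$. For $s\le t$,

$$
\mathcal E_s(G)\le\mathcal E_t(G)\le\mathcal E(G)\le(2-\eta)\|G\|^2,\qquad\mathcal E(G)\le\mathcal E_t(G)+2\tau_t\|G\|^2. \tag{A.4}
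$$

The *density of $X^{(t)}$ on an event $\Omega$* means the $\pi$-density of $\mathbb P(X^{(t)}\in\cdot\,,\Omega)$. By the choice of $T$, there are $M\ge1$ and $\Omega^*\in\mathcal F_T$, with $\mathbb P(\Omega^*)\ge1-2\zeta$, on which $X^{(T)}$ has a density bounded by $M$.

### A.2. An energy inequality

Define

$$
K_t(\theta,\theta')=\prod_{l=1}^{2d}\Big\{1+\frac{a_t}{2}\big(|\theta_l|+|\theta_l'|-|\theta_l-\theta_l'|\big)\Big\}.
$$

Each factor is the reproducing kernel of the Sobolev space on $[-r_t,r_t]$ with squared norm $|g|_*^2=g(0)^2+a_t^{-1}\int g'^2$. Hence $K_t$ is the reproducing kernel of the tensor product $H_t$ of $2d$ such spaces (Aronszajn, 1950). Write $\psi(\theta)=K_t(\theta,\cdot)\in H_t$. On the cube $[-r_t,r_t]^{2d}$ we have $1\le K_t\le2$ and $K_t(\theta,0)=1$.

**Lemma A.1.** *For each $i$ and $(x,y)\in D_t$ there is an operator $W_{ixy}=W_{iyx}$ on $H_t$ such that $W_{ixy}\psi(\theta)=w_i(\theta;x,y)\psi(\theta)$ and $W_{ixy}-I$ has norm at most $\omega=\eta/20$.*

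*Proof.* Drop the index $t$. Let $m$ be a positive function on $[-r,r]$ with $m(0)=1$ and with $\log m$ $L$-Lipschitz. Since $Lr\le\varepsilon\le1/2$, we have $|m'|\le2L$ and $|m-1|\le2\varepsilon$. The reproducing property gives $\sup g^2\le(1+ar)|g|_*^2$. Therefore

$$
|(m-1)g|_*^2\le\frac2a\int\big\{(m-1)^2g'^2+m'^2g^2\big\}\le\Big\{8\varepsilon^2+\frac{16L^2r}{a}(1+ar)\Big\}|g|_*^2 .
$$

The last expression in braces is at most $24\varepsilon^2+\chi^2/2\le\chi^2$.

By (3), $w_i$ is a product of two such functions of different coordinates. Multiplication by $w_i$ on $H_t$ is thus within $(1+\chi)^2-1\le3\chi=\omega$ of the identity. Let $W_{ixy}$ be its adjoint. The stated action on $\psi(\theta)$ follows from the reproducing property. $\square$

Let $\Omega\in\mathcal F_t$ be an event on which $X^{(t)}$ has a bounded density $f_t$. By (A.3), the boundedness of $w_i$ and the symmetry of $\Gamma_{i,t}$, the variable $X^{(t+1)}$ also has a bounded density $f_{t+1}$ on $\Omega$. Define

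$$
F_t(x)=f_t(x)\,\mathbb E\big[\psi(\theta^{(t)})\mid X^{(t)}=x,\Omega\big],\qquad\Phi_t=\|F_t\|^2,\qquad e_t=\mathcal E_t(F_t)^{1/2},
$$

and define $\Phi_{t+1}$ likewise, using $H_{t+1}$. The component of $F_t$ along the unit vector $\psi(0)$ is $f_t$. Consequently

$$
\|f_t\|^2\le\Phi_t\le2\|f_t\|^2,\qquad\mathcal E_t(f_t)\le e_t^2. \tag{A.5}
$$

**Lemma A.2.** *For $t\ge T$ and every bounded function $\varphi$,*

$$
\Phi_{t+1}\le e^{\kappa_t}\Big(\Phi_t-\frac\eta2e_t^2\Big),\qquad|\langle f_{t+1}-f_t,\varphi\rangle|\le2e_t\,\mathcal E_t(\varphi)^{1/2}. \tag{A.6}
$$

*Proof.* First move the state while keeping the parameter. Put

$$
F^+(x)=f_{t+1}(x)\,\mathbb E\big[\psi(\theta^{(t)})\mid X^{(t+1)}=x,\Omega\big].
$$

For bounded $G:\mathsf X\to H_t$, apply (A.3) to $g=\langle\psi(\theta^{(t)}),G(\cdot)\rangle_{H_t}$. Lemma A.1 and symmetry give

$$
\begin{aligned}
\langle F^+-F_t,G\rangle&=\sum_i\int\big\langle W_{ixy}F_t(x),\,G(y)-G(x)\big\rangle_{H_t}\,d\Gamma_{i,t}\\
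&=-\frac12\sum_i\int\big\langle W_{ixy}\{F_t(y)-F_t(x)\},\,G(y)-G(x)\big\rangle_{H_t}\,d\Gamma_{i,t}.
\end{aligned}
$$

It follows that

$$
|\langle F^+-F_t,G\rangle|\le(1+\omega)e_t\,\mathcal E_t(G)^{1/2},\qquad\langle F^+-F_t,F_t\rangle\le-(1-\omega)e_t^2.
$$

Taking $G=\varphi\,\psi(0)$ proves the second claim. Taking $G=F^+-F_t$ and using (A.4) gives $\|F^+-F_t\|^2\le(1+\omega)^2(2-\eta)e_t^2$. Since

$$
2(1-\omega)-(1+\omega)^2(2-\eta)\ge\eta-6\omega-2\omega^2\ge\eta/2,
$$

we obtain $\|F^+\|^2\le\Phi_t-\eta e_t^2/2$.

Now move the parameter. Let $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$ be independent draws from the law of $(\theta^{(t)},\theta^{(t+1)})$ given $X^{(t+1)}=x$ and $\Omega$. With $\mathbb E_x$ the expectation over these draws,

$$
\|F^+\|^2=\int f_{t+1}(x)^2\,\mathbb E_xK_t(\xi_1,\xi_2)\,\pi(dx),\qquad\Phi_{t+1}=\int f_{t+1}(x)^2\,\mathbb E_xK_{t+1}(\xi_1',\xi_2')\,\pi(dx).
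$$

It suffices to show that $K_{t+1}(\xi_1',\xi_2')\le e^{\kappa_t}K_t(\xi_1,\xi_2)$. If $\xi_1'$ or $\xi_2'$ is zero, the left side equals one and the inequality holds. Otherwise both parameters have moved by at most $\delta_t$, by (A.2). The inequality then follows because $K_{t+1}\le K_t$ and $\log K_t$ is $a_t$-Lipschitz in each argument for the norm $|\cdot|_1$. $\square$

To even out the costs $\kappa_t$, set $R_T=0$ and $R_{t+1}=(R_t+\kappa_t-c_1\lambda_t)^+$. By (A.1), $0\le R_t\le c_1$. For $\Psi_t=e^{-R_t}\Phi_t$, (A.5) and (A.6) give

$$
\tfrac12\|f_t\|^2\le\Psi_t\le2\|f_t\|^2,\qquad\Psi_{t+1}\le(1+2c_1\lambda_t)\Psi_t-\frac\eta4e_t^2. \tag{A.7}
$$

### A.3. A uniform bound on the densities

**Lemma A.3.** *There are events $\Omega_t\in\mathcal F_t$, $t\ge T$, with $\mathbb P(\Omega_t)\ge1-3\zeta$, on which $X^{(t)}$ has a density $f_t$ satisfying $\sup_t\|f_t\|<\infty$.*

*Proof.* Since $t\lambda_t$ is nondecreasing, there are two cases. In both we start from $\Omega^*$, for which $\Psi_T\le2M$.

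*Case 1: $t\lambda_t\le9$ for all $t$.* Take $\Omega_t=\Omega^*$ and let $S_t=\sum_{s=T}^{t-1}e_s$. Sum the second inequality of (A.6) over the times $s<t$, with $\varphi=f_t$. By (A.4) and (A.5),

$$
\|f_t\|^2\le\langle f_T,f_t\rangle+2S_te_t\le M+2S_te_t. \tag{A.8}
$$

Put $\bar e_t=S_t/t$ and $Z_t=\Psi_t+\eta S_t^2/(40t)$. We have

$$
\frac{S_{t+1}^2}{t+1}-\frac{S_t^2}{t}\le2\bar e_te_t+e_t^2-\frac{\bar e_t^2}{2}\le5e_t^2-\frac{\bar e_t^2}{4},
$$

so (A.7) yields

$$
Z_{t+1}-Z_t\le\frac{18c_1}{t}Z_t-\frac{\eta}{160}(e_t^2+\bar e_t^2).
$$

On the other hand, (A.8) gives

$$
Z_t\le2M+t(4\bar e_te_t+\bar e_t^2)\le2M+3t(e_t^2+\bar e_t^2).
$$

As $18c_1\le\eta/960$, the last two displays imply

$$
Z_{t+1}\le Z_t-\frac{\eta}{960\,t}(Z_t-4M).
$$

Thus $Z_t\le4M$ and $\|f_t\|^2\le8M$ for all $t\ge T$.

*Case 2: $t\lambda_t>9$ for all large $t$.* Then $\Lambda(t)\ge9\log t-O(1)$. Consider any $f$ with $0\le f\le e^{\Lambda(t)/4}$ and $\pi(f)\le1$. The spectral measure of $f-\pi(f)$ for $P$ gives the interval $[1-\lambda_t/8,1]$ mass at most

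$$
(1-\lambda_t/8)^{-2t}\operatorname{Var}_\pi(P^tf)\le e^{\Lambda(t)/3}e^{\Lambda(t)/2}b(t)=O\big(te^{-\Lambda(t)/6}\big)\to0.
$$

It gives the rest of the spectrum mass at most $8\mathcal E(f)/\lambda_t$. Hence $\|f\|^2\le2+8\mathcal E(f)/\lambda_t$ for large $t$. The sequence $\tau_t$ is nonincreasing and summable, so $\tau_t=o(1/t)=o(\lambda_t)$. By (A.4), for large $t$ and uniformly over these $f$,

$$
\mathcal E_t(f)\ge\frac{\lambda_t}{16}\big(\|f\|^2-4\big). \tag{A.9}
$$

Choose $T'>T$ so that (A.9) holds for $t\ge T'$, and let $\Omega_t=\Omega^*$ for $t<T'$. For $t\ge T'$, let $\bar f_t$ be the density of $X^{(t)}$ on $\Omega_{t-1}$, and set

$$
\Omega_t=\Omega_{t-1}\cap\{\bar f_t(X^{(t)})\le e^{\Lambda(t)/4}\}.
$$

Write $\bar\Psi_t$ and $\Psi_t$ for the functional at time $t$ on $\Omega_{t-1}$ and on $\Omega_t$, respectively. The restriction multiplies $F_t$ by an indicator, so $\Psi_t\le\bar\Psi_t$. By (A.5), (A.7) and (A.9),

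$$
\bar\Psi_{t+1}\le(1+2c_1\lambda_t)\Psi_t-\frac{\eta\lambda_t}{128}(\Psi_t-8)\le\Psi_t-\frac{\eta\lambda_t}{256}(\Psi_t-16)\le\max\{\bar\Psi_t,16\}.
$$

Also $\bar\Psi_{T'}\le2Me^{2c_1\Lambda(T')}$ by (A.7). Therefore $\|\bar f_t\|^2\le32Me^{\Lambda(T')/8}$ for every $t\ge T'$. The total probability removed is at most

$$
\sum_{t\ge T'}e^{-\Lambda(t)/4}\|\bar f_t\|^2\le32M\sum_{t\ge T'}e^{-\Lambda(t)/8}.
$$

The series converges, so this is below $\zeta$ when $T'$ is large. $\square$

### A.4. Proof of Theorem 4.1

We finish by comparing with the limiting chain over a fixed number of steps, as in Roberts and Rosenthal (2007). In (A.3) we have $|\log w_i|\le2\varepsilon_t$. For $0\le g\le1$, that expression therefore differs from $Pg(x)$ by at most $e^{2\varepsilon_t}-1+\tau_t$. By telescoping, for fixed $n$,

$$
\mathbb E[g(X^{(t+n)})\mid\mathcal F_t]=P^ng(X^{(t)})+o(1)\qquad(t\to\infty),
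$$

uniformly in $g$ and in the sample point. Moreover,

$$
\big|\mathbb E[P^ng(X^{(t)})-\pi(g);\,\Omega_t]\big|\le\|f_t\|\,b(n)^{1/2}.
$$

Adding $3\zeta$ for the complement of $\Omega_t$ and $2\zeta$ for the modification, we find that the original sampler satisfies

$$
\limsup_{t\to\infty}\|\mu_t-\pi\|_{TV}\le5\zeta+b(n)^{1/2}\sup_t\|f_t\|.
$$

Let $n\to\infty$ and then $\zeta\to0$. $\square$

### A.5. Proof of Corollary 4.1

Choose $n_1<n_2<\cdots$ with $\mathbb P(\sup_{t\ge n_k}L_t^2|\theta^{(t)}|_\infty>1/k)\le2^{-k}$. Set $\varepsilon_t=1/k$ for $n_k\le t<n_{k+1}$, and $\delta_t=\lambda_t/\sqrt{\varepsilon_t}$. The first parameter bound holds eventually by the Borel–Cantelli lemma, and the second because $\delta_t/\lambda_t\to\infty$. Since $\varepsilon_t\delta_t=o(\lambda_t)$, Theorem 4.1 applies. $\square$

## Appendix B. Sharpness proofs

### B.1. Construction

Let $Q\ge3$ be an absolute constant, fixed in B.2, and let $C_0=10^8Q$. Choose $T\ge3$ so that the hypotheses of Theorem 5.1 hold, and $\varepsilon_t\le1/2$, for $t\ge T$. On this range $\delta_t$ is nonincreasing.

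Put $t_s=\min\{t:Q\Lambda(t)\ge s\}$ and $\ell_s=100Q\lambda_{t_s}$. Fix an integer $s_0\ge2$ with $t_{s_0-1}\ge T$. For $s\ge s_0$, let $N_s$ be the power of two with $48\le N_s\varepsilon_{t_s}<96$, and let $z_s=\ell_sN_s^2$.

Since $\lambda_t\ge1/t$, we have $t_{s+1}\le e^{1/Q}(t_s+1)\le2t_s$ for $s\ge s_0-1$. Hence $\lambda_{t_s}\le2\lambda_{t_{s+1}}$, and so also $\varepsilon_{t_s}\le2\varepsilon_{t_{s+1}}$. With the choice of $C_0$, this gives, for $s\ge s_0$,

$$
\ell_s\le\ell_{s-1}\le2\ell_s,\qquad\frac{N_{s+1}}{N_s}\in\{1,2\},\qquad z_s\le\frac{\delta_{t_s}}{100\,\varepsilon_{t_s}}\le\frac1{100}. \tag{B.1}
$$

The states are $x=(p,v,s)$, with $s\ge s_0$ an integer, $v\in\{-1,1\}$, $p\in N_s^{-1}\mathbb Z$ and $p\ge10s$. Put $\sigma(x)=v(-1)^{N_sp}$ and

$$
\pi(x)\propto\frac{100^se^{-p}}{\ell_sN_s}.
$$

By (B.1), level $s$ has mass $O((200e^{-10})^s)$. Thus $\pi$ can be normalized, and $\pi(s>k)=O(e^{-k})$.

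The limiting kernel $P$ makes the following moves and otherwise stays put. A move that would leave the state space is suppressed.

| Component | Move | Probability |
|---|---|---|
| 1 | $p\to p+\sigma/N_s$ | $z_se^{-1/N_s}$ if $\sigma=1$; $\ z_s$ if $\sigma=-1$ |
| 2 | $v\to-v$ | $z_s$ |
| 3 | $s\to s+1$ | $\ell_s$ |
| 3 | $s\to s-1$, for $s>s_0$ | $\ell_sN_s/(100N_{s-1})\le\ell_s/50$ |

Each move satisfies detailed balance. Let $q_i$ propose the moves of component $i$ with three times these probabilities, and otherwise propose the current state. Every proposal is accepted, and $\alpha^*=(1/3,1/3,1/3)$ gives $P$. The kernel $P$ is irreducible and stays put with probability at least $1/2$. It is therefore ergodic with nonnegative spectrum.

Define the height of a state as $p+\sigma/(4N_s)$. Components 1 and 2 change the height by $\pm h_s$, where $h_s=1/(2N_s)$. They move along a path within level $s$ and control its edges alternately.

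The adaptation rule is $\alpha^{(t)}=(1+u_t,\,1-u_t,\,1)/3$. Here $u_t=0$ for $t\le T$, and for $t\ge T$,

$$
u_{t+1}=\text{the point of }[u_t-\delta_t,u_t+\delta_t]\text{ nearest to }\sigma(X^{(t+1)})\,\varepsilon_{t+1}.
$$

Since $\varepsilon_{t+1}/\varepsilon_t\ge\lambda_{t+1}/\lambda_t\ge t/(t+1)$, we have $\varepsilon_t-\varepsilon_{t+1}\le1/t\le\lambda_t\le\delta_t$. By induction $|u_t|\le\varepsilon_t$, so the required bounds on $\alpha^{(t)}$ hold.

### B.2. The limiting sampler mixes

We use a discrete Hardy inequality. If $n\ge1$ and positive weights satisfy $m_j\le2e^{-(j-i)/n}m_i$ for $i\le j$, then

$$
\sum_{j\ge0}m_j(g_j-g_0)^2\le18n^2\sum_{j\ge1}m_j(g_j-g_{j-1})^2. \tag{B.2}
$$

Indeed, $\sqrt{m_j}\,|g_j-g_0|\le\sqrt2\sum_{i=1}^je^{-(j-i)/(2n)}\sqrt{m_i}\,|g_i-g_{i-1}|$, and Young's convolution inequality applies because $\sum_{k\ge0}e^{-k/(2n)}\le3n$.

Let $m(x)=\ell_s\pi(x)$, let $f$ be bounded, and let $g_s$ be the value of $f$ at the lowest state of level $s$. List that level by increasing height as $x_0,x_1,\dots$. The stationary flow across the edge $\{x_{j-1},x_j\}$ is $N_s^2m(x_j)$. Applying (B.2) with $n=2N_s$ and summing over levels gives

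$$
\sum_{x=(p,v,s)}m(x)\{f(x)-g_s\}^2\le72\,\mathcal E(f). \tag{B.3}
$$

Let $\bar m_s$ be the total $m$-mass of level $s$. Up to absolute factors and the common normalization, it is $(100e^{-10})^s$. Level $s$ has $2N_s$ pairs $(p,v)$ with $10s+10\le p<10s+11$. For each, both $m(p,v,s)$ and $m(p,v,s+1)$ are within absolute factors of $\bar m_s/N_s$, and the flow between these two states is $m(p,v,s)$. Moreover,

$$
\tfrac13(g_{s+1}-g_s)^2\le\{g_{s+1}-f(p,v,s+1)\}^2+\{f(p,v,s+1)-f(p,v,s)\}^2+\{f(p,v,s)-g_s\}^2 .
$$

Multiply by $\bar m_s/N_s$, and sum over these pairs and over $s$. By (B.3), $\sum_s\bar m_s(g_{s+1}-g_s)^2$ is at most an absolute multiple of $\mathcal E(f)$. Now apply (B.2) across levels, with weights $(100e^{-10})^s$ and $n=1$, and use (B.3) again. We obtain

$$
\sum_{x=(p,v,s)}\ell_s\pi(x)\{f(x)-g_{s_0}\}^2\le C_1\mathcal E(f), \tag{B.4}
$$

where $C_1\ge1$ is absolute and does not depend on $Q$. Fix $Q=\max\{3,C_1\}$.

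For $0\le f\le1$ and $k\ge s_0$, (B.4) gives $\operatorname{Var}_\pi f\le C_1\mathcal E(f)/\ell_k+\pi(s>k)$. Since the spectrum is nonnegative, $\operatorname{Var}_\pi(Pf)\le\operatorname{Var}_\pi f-\mathcal E(f)$. Iterating these two inequalities yields

$$
b(t)\le\exp(-t\ell_k/C_1)+\pi(s>k).
$$

Take $k=\lceil\Lambda(t)\rceil$. For large $t$ we have $\Lambda(t_k)\le k/Q+1\le\Lambda(t)/2$. Hence $t\lambda_{t_k}\ge\Lambda(t)-\Lambda(t_k)\ge\Lambda(t)/2$, and $t\ell_k/C_1\ge\Lambda(t)$. Therefore $b(t)=O(e^{-\Lambda(t)})$.

### B.3. The adaptive sampler does not converge

For $t\ge T$ and $X^{(t)}=(p,v,s)$, define

$$
\Delta_t=\varepsilon_t-\sigma u_t\in[0,2\varepsilon_t],\qquad Y_t=(Q\Lambda(t)-s+1)^+,
$$

$$
V_t=p+\frac{\sigma}{4N_s}-\frac{h_s\Delta_t}{4}-10s-200Y_t.
$$

Call the process *on time* if $Q\Lambda(t)\le s$, in which case $t\le t_s$. Otherwise call it *late*, in which case $t\ge t_s$. Below we drop the index $s$ from $h,z,\ell,N$, and use $hz=\ell N/2$ and $h^2z=\ell/4$.

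Suppose $V_t\ge11$. Then $p\ge10(s+1)$, so only the move $s\to s-1$ can be suppressed. We need two observations.

First, advancing $t$ by one with $s$ fixed raises $Y$ only if $t+1\ge t_{s-1}$. In that case it raises $Y$ by at most $Q\lambda_{t+1}\le\ell_{s-1}/100\le\ell/50$. This lowers $V$ by at most $4\ell$.

Second, $\Delta_{t+1}\le2\varepsilon_t$ always, and $\Delta_{t+1}\le(\Delta_t-\delta_t)^+$ if the state does not move. When the process is on time, (B.1) and hypothesis (b) give $\delta_t\ge100z\varepsilon_t$, so $\min\{\Delta_t,\delta_t\}\ge50z\Delta_t$.

It follows that $V_{t+1}-V_t\ge\xi$, where $\xi$ is given by the following table.

| Transition | $\xi+4\ell$ |
|---|---|
| height changes by $\pm h$ within the level | $\pm h-h\varepsilon_t/2$ |
| $s\to s+1$ | $-11$ on time, $189$ late |
| $s\to s-1$ | $-200$ |
| no move | $4hz\Delta_t$ on time, $0$ late |

For the level changes we have used that $\sigma/(4N_s)-h_s\Delta_t/4$ changes by less than one.

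Within the level, the height falls with probability $(1-\sigma u_t)z$. It rises with probability between $(1+\sigma u_t)z(1-1/N)$ and $(1+\sigma u_t)z$. The first row therefore contributes at least

$$
2hz(\varepsilon_t-\Delta_t)-\ell-hz\varepsilon_t=hz\varepsilon_t-2hz\Delta_t-\ell
$$

to the conditional mean of $\xi+4\ell$.

When the process is on time, the last row contributes at least $2hz\Delta_t$, and $hz\varepsilon_t\ge24\ell$. Thus

$$
\mathbb E[\xi\mid\mathcal F_t]\ge(24-1-11-4-4)\ell=4\ell.
$$

When it is late, $hz\varepsilon_t-2hz\Delta_t\ge-3hz\varepsilon_t\ge-144\ell$. Thus

$$
\mathbb E[\xi\mid\mathcal F_t]\ge(-144-1+189-4-4)\ell=36\ell.
$$

The table also shows that $|\xi|\le201$ and $\mathbb E[\xi^2\mid\mathcal F_t]\le C_2\ell$, with $C_2$ absolute. For a small absolute $\vartheta>0$, it follows that

$$
\mathbb E[e^{-\vartheta\xi}\mid\mathcal F_t]\le1-4\vartheta\ell+\vartheta^2C_2\ell\le1.
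$$

Choose $A\ge11$ with $\pi(p\ge A-1)\le1/4$. The process $e^{-\vartheta V_t}$, $t\ge T$, stopped when $V_t$ first falls below $A$, is a nonnegative supermartingale. Start at $(p_0,1,s_0)$ with $p_0$ a large integer. Both $p$ and $s$ change by at most one per iteration, so for large $p_0$ we have $e^{-\vartheta(V_T-A)}\le1/4$ surely.

By the maximal inequality, with probability at least $3/4$ we have $V_t\ge A$, and hence $p\ge A-1$, for all $t\ge T$. Therefore $\|\mu_t-\pi\|_{TV}\ge1/2$ for $t\ge T$. This proves Theorem 5.1. $\square$

### B.4. Proof of Corollary 5.1

If $\beta_1+\beta_2>1-\rho$, apply Theorem 4.1 with $\lambda_t=\max\{\rho t^{\rho-1},1/t\}$, $\varepsilon_t=t^{-\beta_1+\iota}$ and $\delta_t=t^{-\beta_2+\iota}$, for small $\iota>0$.

Otherwise, increase $\beta_2$ until $\beta_1+\beta_2=1-\rho$. Apply Theorem 5.1 with $\lambda_t=t^{\rho-1}$, $\varepsilon_t=\sqrt{C_0}\,t^{-\beta_1}$ and $\delta_t=\sqrt{C_0}\,t^{-\beta_2}$. The resulting sampler has fixed proposals and a countable state space, and $\Lambda(t)\ge t^\rho$, so it belongs to the stated class. $\square$
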